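# Generalized Sherrington–Kirkpatrick glasses without reflection symmetry: two kinds of continuous transition, and the quadrupole glass at all temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimizer of the Parisi formula for the Sherrington–Kirkpatrick model with arbitrary bounded spins. Near a continuous glass transition, the sign of an explicit single-site average $D$ determines the glass state. If $D>0$, the Parisi function has no jump. If $D<0$, it consists of exactly one step. Both signs occur for traceless operators, and $D\neq0$ for a generic traceless spin law. For the quadrupole glass we determine the structure at every positive temperature: the phase is unique, there is one glass transition, and below it replica symmetry is fully broken with no jump.

## I. Introduction

The Sherrington–Kirkpatrick (SK) model [1] is the standard solvable spin glass. Parisi [2] described its glass state by a nondecreasing function $q(x)$, the quantile function of a probability measure $\mu$. Atoms of $\mu$ are plateaus of $q(x)$, and gaps in its support are jumps. The state is replica symmetric (RS) if $\mu$ is one atom. It has one-step breaking (1RSB) if $\mu$ is two atoms, and full breaking (FRSB) if the support contains an interval.

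A generalized (GSK) model has a traceless diagonal operator $\hat U$ in place of the Ising spin. It is reflection symmetric if $\hat U$ and $-\hat U$ have the same spectrum. The basic example without this symmetry is the quadrupole moment $\hat Q=3\hat S^2-2$ of a spin one, with eigenvalues $1,1,-2$.

There are two opposite expectations for such models. One, going back to Refs. [4,5], is that no continuous $q(x)$ can branch from the RS solution. Schelkacheva, Tareyeva and Chtchelkatchev [3] argued instead for FRSB in general. From a quartic expansion they obtained a function $q(x)$ that varies only near a point $\tilde x>0$. It has a jump as well as a continuous part, and they asked whether the jump belongs to the model or to the approximation.

We answer these questions for the exact free energy. A transition is called continuous here if the RS state becomes marginal with no competing phase and no competing overlap value; Sec. II C gives the definition.

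1. At a continuous transition, the sign of the number $D$ in Eq. (9) selects either FRSB without a jump or exactly 1RSB (Theorem 1).
2. For a generic traceless spin law, $D\ne0$ (Theorem 2). So a jump and a continuous part generically do not coexist near such a transition.
3. The quadrupole glass has one glass transition, and FRSB without a jump at every positive temperature below it. The same holds for all asymmetric traceless operators with two eigenvalues whose multiplicities have ratio at most four (Theorem 3).
4. Both signs of $D$ occur on open sets of spin laws that contain traceless operators (Theorem 4). Neither expectation is therefore true in general.

The Parisi formula was proved by Talagrand [6] and extended to bounded spins by Panchenko [7]; we use the form in Refs. [8,9]. The variational tools and the formula for $\mu$ on an interval of its support come from Refs. [10–12]. Choosing between 1RSB and FRSB by the sign of a formal slope is familiar from replica calculations [4,13,14]. Theorem 1 proves this rule for the minimizer among all measures.

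For Ising spins, Lopatto determined the RS region and the structure of the Parisi measure of the SK model, with or without a uniform field [15–17]. Other Ising results are in Refs. [18–20]. Our Lemma 4 adapts his zero-field argument. Those theorems do not cover the quadrupole glass: its self-overlap must be optimized, and its equivalent Ising problem has a self-consistent random field with nonzero mean.

## II. Glass forming GSK model

### A. Free energy

A *spin law* is a probability measure $\nu$ on a fixed interval $[-L,L]$, other than a point mass. For an operator it is the uniform law on the eigenvalues, counted with multiplicity. All spaces of measures carry the weak topology. The Hamiltonian is
$$H_N=-N^{-1/2}\sum_{i<j}g_{ij}U_iU_j,$$
with independent standard Gaussian $g_{ij}$. Put
$$\phi_b(y)=\log\int e^{Uy+bU^2/2}\,\nu(dU),\qquad q^*=L^2+1 .$$
For $u\ge0$ and a probability measure $\mu$ on $[0,q^*]$, let $m(q)=\mu([0,q])$ and solve
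$$\Phi_q+\tfrac{\beta^2}{2}\big(\Phi_{yy}+m\Phi_y^2\big)=0,\qquad \Phi(q^*,\cdot)=\phi_{\beta^2(u-q^*)}. \tag{1}$$
Write $q_-$, $q_+$ for the ends of the support of $\mu$, and $\bar q$ for its mean. For $q\ge q_+$ we have $\Phi(q,\cdot)=\phi_{\beta^2(u-q)}$. Define
$$\mathcal P(u,\mu)=\Phi(0,0)-\frac{\beta^2}{4}\Big(u^2-\int q^2d\mu\Big),\qquad F(u)=\min_\mu\mathcal P(u,\mu). \tag{2}$$
The Parisi formula [9, Theorem 1.2 and Remark 1.3] states that
$$\lim_{N\to\infty}\frac1N\,\mathbb E\log\int e^{-\beta H_N}d\nu^{\otimes N}=\max_{u\geq0}F(u).$$
A *phase* is a maximizer $u$ together with its minimizer $\mu$, the Parisi measure.

Let $dX_q=\beta^2m\Phi_y\,dq+\beta\,dW_q$, with $X_0=0$ and $W$ a Brownian motion. Inside expectations, derivatives of $\Phi$ are evaluated at $(q,X_q)$. Put $C=\Phi_{yy}$ and
$$\Gamma(q)=\mathbb E\Phi_y^2,\qquad f(q)=\int_0^q(\Gamma(s)-s)\,ds,\qquad \chi=C(0,0).$$

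We use the standard regularity of Eq. (1) [10–12]. The proofs require only a strictly convex terminal condition whose derivatives of positive order are bounded. We have $C>0$. Each $\partial_y^k\Phi$, $k\geq1$, is bounded and Lipschitz in $q$, uniformly for bounded $\beta,u$. Expectations of polynomials in these derivatives are jointly continuous in $(q,\nu,\beta,u,\mu)$, as are $\mathcal P$ and its $u$-derivatives. In particular, limits of phases are phases.

Set
$$P=\beta^4\mathbb EC_y^2,\qquad R=2\beta^4\mathbb EC^3,\qquad \vartheta=P/R,$$
$$\mathcal D(q,\theta)=\mathbb E\big[C_{yy}^2-12\theta CC_y^2+6\theta^2C^4\big].$$
Since $C$ is not constant in $y$, we have $\vartheta(q)>0$ for $q>0$. Along $X$, the drifts of $\Phi_y$, $C$ and $C_y$ are $0$, $-\beta^2mC^2$ and $-3\beta^2mCC_y$. Itô's formula gives, almost everywhere,
$$\Gamma'=\beta^2\mathbb EC^2,\qquad(\mathbb EC)'=-m\Gamma', \tag{3}$$
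$$f'''=\Gamma''=P-mR,\qquad P'-mR'=\beta^6\mathcal D(q,m(q)). \tag{4}$$

### B. Equations for the order parameter

**Lemma 1.** *For each $u$ the minimizer is unique. A measure is the minimizer if and only if it is supported on the maximizers of its function $f$. At every maximizer of $f$ we have $\Gamma(q)=q$ and $\Gamma'(q)\le1$. Moreover, $F$ is $C^1$ and*
$$F'(u)=\tfrac{\beta^2}{2}(\chi+\bar q-u). \tag{5}$$
*Every phase has $0<u\le L^2$ and $F'(u)=0$.*

*Proof.* We follow Refs. [11,12]. One has
$$\Phi(0,0)=\max_\alpha\mathbb E\Big[\Phi\Big(q^*,\beta^2\!\int m\alpha\,dq+\beta W_{q^*}\Big)-\frac{\beta^2}2\int m\alpha^2dq\Big]$$
over bounded adapted controls, with optimum $\alpha=\Phi_y(q,X_q)$. Hence $\mathcal P$ is convex in $\mu$. Given two minimizers, take the optimal control of their midpoint. Strict convexity of the terminal condition forces $\int(m_0-m_1)\alpha\,dq=0$ almost surely. The variance of this integral is $\int\big(\int_q^{q^*}(m_0-m_1)\big)^2\Gamma'(q)\,dq$, so $m_0=m_1$.

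Linearizing Eq. (1) shows that the derivative of $\mathcal P$ towards $\tilde\mu$ is $-\frac{\beta^2}2\int f\,d(\tilde\mu-\mu)$. This gives the criterion. Since $f'(0)\ge0>f'(q^*)$, every maximizer has $f'=0$ and $f''\le0$.

Uniqueness gives $F'=\partial_u\mathcal P=\frac{\beta^2}2\big(\mathbb E[C+\Phi_y^2](q^*)-u\big)$. The expectation lies in $(0,L^2]$. By Eq. (3) it equals $\chi+\int\Gamma\,d\mu=\chi+\bar q$. ∎

We call $(u,\mu)$ *stationary* if $\mu$ is the minimizer and $F'(u)=0$.

**Lemma 2.** *Let $\mu$ be a minimizer.*

*(i) Suppose $q_0<q_1$ maximize $f$ and $\mu((q_0,q_1))=0$. Then some $s\in(q_0,q_1)$ satisfies*
$$\Gamma'(s)\ge1,\qquad m(s)=\vartheta(s),\qquad\mathcal D(s,\vartheta(s))\le0 .$$

*(ii) On an open interval contained in the support, $m=\vartheta$ is smooth and $m'=\beta^6\mathcal D(q,m)/R$.*

*(iii) If $q_-<q_+$, then $\Gamma'=1$ somewhere in $(q_-,q_+)$, and $m([q_-,q_+))\subset\vartheta([q_-,q_+])$.*

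*Proof.* (i) The function $f''$ has integral zero over $[q_0,q_1]$ and is nonpositive at both ends. It therefore attains a nonnegative maximum at an interior point $s$. There $f'''=0$ and $f''''\le0$. Apply Eq. (4) with $m$ constant.

(ii) Here $f$ is constant, so $P=mR$, and differentiation gives $m'$. The $q$-derivative of any polynomial average is a polynomial in $m$ and other such averages. Smoothness follows by induction.

(iii) The first claim is the mean value theorem. The second holds in the gaps by (i), and in the interior of the support by (ii). These sets have dense union in $[q_-,q_+]$, and $m$ is right continuous. ∎

### C. The glass state near a continuous transition

For $\mu=\delta_q$ put $v=\beta^2q$, $b=\beta^2(u-q)$ and $\kappa_j=\phi_b^{(j)}(\sqrt v\,Z)$, with $Z$ standard Gaussian. The $\kappa_j$ are the thermal cumulants of one spin. An RS phase satisfies
$$q=\mathbb E\kappa_1^2,\qquad u-q=\mathbb E\kappa_2, \tag{6}$$
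and the Almeida–Thouless condition
$$\Lambda:=\beta^2\mathbb E\kappa_2^2-1\le0 . \tag{7}$$
At any solution of Eq. (6), the Hermite expansion of $\kappa_1$ gives
$$q\Lambda=v\,\mathbb E\kappa_2^2-\mathbb E\kappa_1^2=\sum_{n\ge0}(n-1)\frac{v^n}{n!}(\mathbb E\kappa_{n+1})^2. \tag{8}$$

We call $(\nu_c,\beta_c)$ a *critical point*, or a point of continuous transition, if:

- its phase is unique and has the form $(u_c,\delta_{q_c})$;
- $q_c$ is the only maximizer of $f$;
- $\Lambda=0$.

By Lemma 2(iii), the RS region can end in no other way unless a second phase or a second maximizer of $f$ appears. At a critical point define
$$\tilde x=\frac{\mathbb E\kappa_3^2}{2\,\mathbb E\kappa_2^3},\qquad D=\mathbb E\big[\kappa_4^2-12\tilde x\,\kappa_2\kappa_3^2+6\tilde x^2\kappa_2^4\big]. \tag{9}$$
Since $f'''(q_c+)\le0$, we have $\tilde x\le1$.

**Theorem 1.** *Let $(\nu_c,\beta_c)$ be a critical point. Consider the phases that are not RS, for $(\nu,\beta)$ sufficiently near it. As $(\nu,\beta)\to(\nu_c,\beta_c)$,*
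$$q_\pm\to q_c,\qquad\mu(\{q_-\})\to\tilde x,\qquad\mu(\{q_+\})\to1-\tilde x .$$

*(a) If $D>0$, the support is the whole interval $[q_-,q_+]$. In its interior $\mu$ has a smooth positive density, which converges uniformly to $\beta_c^2D/(2\mathbb E\kappa_2^3)$.*

*(b) If $D<0$, the support is exactly $\{q_-,q_+\}$.*

*(c) Fix $\nu=\nu_c$. Assume $q_c>0$, $0<\tilde x<1$, and that Eq. (6) has nonsingular Jacobian in $(u,q)$. Let $q_{\rm RS}(\beta)$ and $\Lambda(\beta)$ refer to its local solution branch. For $\beta$ near $\beta_c$, a phase fails to be RS exactly when $\Lambda(\beta)>0$. In that case, with $\ell=q_+-q_-$,*
$$\ell=\frac{(1+o(1))\,\Lambda(\beta)}{\beta_c^4(1-\tilde x)\,\mathbb E\kappa_3^2},\qquad\bar q-q_{\rm RS}(\beta)=O(\ell^2).$$

*Proof.* The phases converge to $(u_c,\delta_{q_c})$, and $f$ converges uniformly. All its maximizers therefore tend to $q_c$. Hence $\vartheta\to\tilde x$ uniformly on $[q_-,q_+]$. By Lemma 2(iii), $m\to\tilde x$ uniformly on $[q_-,q_+)$, which gives the masses of the endpoints. Both $\mathcal D(q,\vartheta(q))$ and $\mathcal D(q,m(q))$ tend uniformly to $D$ there.

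(a) Lemma 2(i) excludes gaps, and Lemma 2(ii) gives the density.

(b) By Eq. (4), as measures on $(q_-,q_+)$,
$$df'''=\beta^6\mathcal D(q,m(q))\,dq-R\,d\mu .$$
Thus $f''$ is strictly concave, and $f'$ has at most three zeros in $[q_-,q_+]$. Three maximizers of $f$ would give five zeros.

(c) Since $\vartheta$ is Lipschitz, Lemma 2(iii) gives $f'''=R(\vartheta-m)=O(\ell)$ on $(q_-,q_+)$. As $f''$ vanishes somewhere there, $\Gamma'(q_-)=1+O(\ell^2)$. Equation (1) gives
$$\Phi(q_-,\cdot)=\Big[\Phi+\tfrac{\beta^2}2\big(\ell\,\Phi_{yy}+(q_+-\bar q)\Phi_y^2\big)\Big](q_+,\cdot)+O(\ell^2),$$
and likewise for each $y$-derivative. The same expansion holds for the pair $(u,\delta_{\bar q})$, whose quantities we mark by a superscript $0$. The two pairs have the same law of $X_{q_-}$. Therefore, up to $O(\ell^2)$,
$$\Gamma^0(q_-)=q_-,\qquad(\Gamma^0)'(q_-)=1,\qquad\mathbb EC^0(q_-)=u-\bar q .$$
Integrate Eqs. (3) and (4) from $q_-$ to $\bar q$ with $m^0=0$. We find that $(u,\bar q)$ solves Eq. (6) up to $O(\ell^2)$. It is thus within $O(\ell^2)$ of the RS branch, and
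$$\Lambda(\beta)=\big(\beta_c^4\mathbb E\kappa_3^2+o(1)\big)(\bar q-q_-)+O(\ell^2).$$
Since $\bar q-q_-=(1-\tilde x+o(1))\ell$, the formulas follow, and $\Lambda(\beta)>0$. Conversely, a nearby RS phase lies on the branch and satisfies Eq. (7). ∎

Part (c) confirms the branching condition of Ref. [3]: the mean overlap follows the RS branch to first order.

### D. Generic spin laws

**Theorem 2.** *For every $\beta_1<\infty$ there is an open dense subset of the mean-zero spin laws on $[-L,L]$ on which every critical point with $\beta_c\le\beta_1$ has $q_c>0$ and $D\neq0$.*

*Proof.* Eliminating $\beta$, a critical point gives a solution $(v,b)\in[0,\beta_1^2L^2]^2$ of
$$G_1:=\mathbb E\kappa_1^2-v\,\mathbb E\kappa_2^2=0,\qquad G_2:=\mathbb E\kappa_2-b\,\mathbb E\kappa_2^2=0,\qquad\tilde x\le1 .$$
In particular $b>0$. By compactness, having no solution with $v=0$ is an open condition on $\nu$. So is having no solution with $D=0$.

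For density, we may assume that $\nu$ has atoms at $\pm L$ and is otherwise absolutely continuous. Perturb it to $\nu+\sum t_i\omega_i$, where $t_i>0$ and the $\omega_i$ are bounded nonnegative densities with zero first moment. Normalization does not affect the equations. Such densities span all bounded functions with zero first moment.

Suppose that $k+1$ equations in $k$ unknowns have, at each solution, linearly independent differentials in these directions. By compactness, finitely many $\omega_i$ ensure independence at all solutions for all small $t$. The solutions then lie in a manifold of lower dimension than the space of $t$. Hence there are none for almost every small $t$.

Apply this first to the case $v=0$, that is, to $\kappa_1=0$ and $b\kappa_2=1$. The differentials are integrals against nonzero multiples of $Ue^{bU^2/2}$ and $(U^2-\kappa_2)e^{bU^2/2}$. No nontrivial combination of these is a multiple of $U$. We may therefore assume that all solutions have $v>0$.

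Next consider $G_1=G_2=D=0$. Suppose $\alpha_1dG_1+\alpha_2dG_2+\alpha_3dD$ vanishes on all our directions. Put $\mathcal Z=e^{\phi_b}$. Adding mass at $U$ changes $\phi_b(y)$ at rate $e^{Uy+bU^2/2}/\mathcal Z(y)$. Integration by parts gives
$$\int e^{Uy}\,\frac{\Theta(y)}{\mathcal Z(y)}\,dy=\alpha\,Ue^{-bU^2/2},\qquad|U|\le L,$$
for some constant $\alpha$. Here $\Theta$ is the Euler–Lagrange expression of the combination. It is a Gaussian density times a polynomial in $y$ and the derivatives of $\phi_b$.

Both sides are entire in $U$, and the left side is bounded on the imaginary axis. Hence $\alpha=0$, and the meromorphic function $\Theta$ vanishes identically.

By the Riemann–Lebesgue lemma, $\mathcal Z(y+2\pi ik/L)$ converges locally uniformly to $c_+e^{Ly}+c_-e^{-Ly}$ as $k\to\infty$, with $c_\pm>0$. By Hurwitz's theorem, $\mathcal Z$ has a simple zero $y_0$. Put $\zeta=y-y_0$, so that $\phi_b'\sim1/\zeta$. Up to the nonzero Gaussian factor, the leading singularities of the Euler–Lagrange expressions are as follows.

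| Functional | Leading singularity |
|---|---|
| $\mathbb E\kappa_2$ | none |
| $\mathbb E\kappa_1^2$ | $2\zeta^{-2}$ |
| $\mathbb E\kappa_2^2$ | $-12\zeta^{-4}$ |
| $\tilde x$ | order at most $6$ |
| $D$ | $(-10080+8064\tilde x-1008\tilde x^2)\,\zeta^{-8}$ |

The last coefficient is nonzero for $0\le\tilde x\le1$. The orders $8$, $4$ and $2$ give in turn $\alpha_3=0$, $\alpha_1v+\alpha_2b=0$ and $\alpha_1=0$. The differentials are independent. ∎

## III. The quadrupole glass at all temperatures

After rescaling, which only changes the unit of temperature, an asymmetric traceless operator with two eigenvalues has the form
$$U=\sigma-a,\qquad\nu(\sigma=\pm1)=\frac{1\pm a}2,\qquad 0<a<1 .$$
We assume $a\le3/5$, which means that the ratio of multiplicities is at most four. The operator $\hat Q$ equals $\frac32U$ with $a=\frac13$. Put $h_0=\operatorname{artanh}a$. In this range, $a\le h_0\le a+a^3/2$.

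**Theorem 3.** *Let $0<a\le3/5$.*

*(a) The phase is unique for every $\beta>0$.*

*(b) There is $\beta_c<\infty$ such that the phase is RS exactly for $\beta\le\beta_c$. It is the only $\beta$ for which Eq. (6) has a solution with $\Lambda=0$. It is a critical point with $0<\tilde x<1$ and $D>0$.*

*(c) For every $\beta>\beta_c$, the Parisi measure consists of two atoms, at points $0<q_-<q_+$, and a smooth strictly positive density on $(q_-,q_+)$.*

*(d) For every $\beta_1<\infty$ there is a neighbourhood of $\nu$ among all spin laws on $[-L,L]$ in which every phase with $\beta\le\beta_1$ has connected support.*

### A. The equivalent Ising problem

Let $\Psi$ solve Eq. (1) with terminal condition $\log\cosh y$. It is even in $y$, with $|\Psi_y|\le1$ and $0<\Psi_{yy}\le1$ [10,12]. Since $U^2=1+a^2-2a\sigma$, substitution shows that
$$\Phi(q,y)=\Psi(q,y+h(q))-ay+\text{const}(q),\qquad h(q)=h_0-a\beta^2\Big(u-q^*+\int_q^{q^*}m\Big). \tag{10}$$
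The last term of $\Phi$ is affine in $u$. The process $Y_q=X_q+h(q)$ has drift $\beta^2m\Psi_y$. Put
$$b=\beta^2(u-\bar q),\qquad v=\beta^2q_-,\qquad h=h(0)=h_0-ab .$$
Then $Y_{q_-}$ is Gaussian with mean $h$ and variance $v$. For a stationary pair, Eqs. (3) and (5) and the bound $C\le1$ give
$$b=\beta^2\chi\ge\beta^2\mathbb EC\ge\Gamma'(q)\quad\text{for all }q. \tag{11}$$
In particular, $b\ge1$ whenever the pair is not RS.

The next estimate shows that self-consistency keeps the mean of the field small compared with its spread.

**Lemma 3.** *Suppose $\Gamma(q_-)=q_-$, $\chi=u-\bar q$ and $b\ge1$. Then $v\ge2.6\,a^2$ and $h^2\le v/4$. If $h\le0$, then $v\ge4a^2$.*

*Proof.* Let $M=\Psi_y(0,h)$. The first two Hermite coefficients of $\Psi_y(q_-,Y_{q_-})-a$ give $q_-\ge(a-M)^2+v\chi^2$. Multiplying by $\beta^4\chi^2$ yields
$$b^2(a-M)^2\le v\,\beta^2\chi^2(1-\beta^2\chi^2)\le v/4 .$$
If $h\le0$, then $M\le0$ and $|h|\le ab$, which gives all the claims. If $h>0$, then $M\le h\le h_0-a\le0.18\,a$. Hence $v\ge4(0.82\,a)^2$, and the claims follow again. ∎

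### B. Positivity of $\mathcal D$

The invariant inequalities and the covariance argument in the next proof are adapted from Lopatto's zero-field work [16]; see also Ref. [18]. Lemma 3 supplies the initial condition that makes them usable here.

**Lemma 4.** *Consider a stationary pair with $b\ge1$, and let $q\ge q_-$.*

*(i) $\Psi_{yy}(q,y)$ is nonincreasing in $|y|$.*

*(ii) If $\vartheta(q)\in[m(q-),m(q)]$, then $\mathcal D(q,\vartheta(q))>0$.*

*(iii) If $q\ge q_+$, then $\vartheta(q)<1$.*

*Proof.* In this proof primes denote $y$-derivatives, $B=\Psi'$ and $C=\Psi''$. Let $\rho$ be the even part of the density of $Y_q$. For $\theta\in[m(q-),m(q)]$ put
$$z=-\frac{C'}{2C},\quad c=\theta C,\quad j=z'-c,\quad e=zj-j',\quad w=\rho\exp(-\theta\Psi),\quad V=-\log w .$$
Differentiating Eq. (1) and comparing with multiples of $C$ gives $|\partial_y^kC|\le K_kC$ by induction. Hence $z$ and its derivatives are bounded. The function $\rho$ solves a Fokker–Planck equation with smooth bounded drift and Gaussian data at $q_->0$. It is positive and has bounded derivatives, which depend continuously on $m\in L^1$. Together with the integrability of $C$, these facts justify the integrations by parts below.

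*Step 1: four inequalities.* We claim that, for $y\ge0$,
$$j\ge0,\qquad e\ge0,\qquad V''\ge0,\qquad(w''/w)'\ge0 . \tag{12}$$
The first implies $z\ge0$, and hence (i). By approximation, keeping $h$, $q_-$, $m(q-)$ and $m(q)$ fixed, we may assume that $\mu$ has finite support.

For the first two inequalities, move backward from $q^*$, where $j=e=0$. On an interval where $m=\theta$, the operator
$$\mathcal L=-\beta^{-2}\partial_q-\tfrac12\partial_y^2-(\theta B-2z)\partial_y$$
satisfies, by Eq. (1),
$$\mathcal Lz=2cz,\qquad\mathcal Lj=-(c+2j)j,\qquad\mathcal Le=-(c+5j)e+3zj^2 .$$
The maximum principle preserves $j\ge0$. It then preserves $e\ge0$ on the half-line, since $e$ is odd. Decreasing $\theta$ by $\delta$ at an atom adds $\delta C$ to $j$ and $3\delta zC$ to $e$.

For the last two inequalities, move forward from $q_-$ with $\theta=0$. There $w\propto\exp(-y^2/2v)\cosh(hy/v)$, so
$$V''\ge\frac{v-h^2}{v^2},\qquad v^2\,\frac{w''}w=y^2+h^2-v-2hy\tanh\frac{hy}v .$$
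Both inequalities hold because $h^2\le v/4$. Increasing $\theta$ by $\delta$ adds $\delta\Psi$ to $V$. It adds the nondecreasing function $2\delta BV'+\delta^2B^2-\delta C$ to $w''/w$.

Between atoms, $w$ solves the heat equation, which preserves log-concavity. After time $t$, the new value of $w''/w$ at $y$ is an average of the old values at $y'>0$, with weights proportional to $w(y')\exp(-y'^2/2t)\cosh(yy'/t)$. These weights have a monotone likelihood ratio in $y$, so monotonicity is preserved. This proves Eq. (12).

*Step 2: two identities.* Let $\mathsf E$ be the average over $y>0$ with density $\pi\propto\rho C^2$. Put
$$g=2z^2-c,\qquad l=z-\theta B,\qquad n=l+V',\qquad K=\frac{w''}w+2lV'+l^2 .$$
Since $l'=j$, the functions $l$, $n$ and $K$ are nondecreasing, and $l,n\ge0$. Also, $\mathsf Eg$ is a positive multiple of $\vartheta(q)-\theta$. From $\pi'/\pi=-3z-n$ we get
$$(z\pi)'=-(g+k)\pi,\qquad k:=z^2+zn-j, \tag{13}$$
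so $\mathsf Eg=-\mathsf Ek$. If $q\ge q_+$ and $\theta=1$, then $j=0$ and $\mathsf Ek>0$. This proves (iii).

Next, $\mathcal D(q,\theta)$ is a positive multiple of $\mathsf Ed$, where
$$d=2(g-j)^2-24cz^2+3c^2 .$$
Using $c'=-2zc$, $z'=c+j$ and $g'=z(6c+4j)$, one checks that
$$d=2ze+\tfrac12g\,(5j-c-z^2)+\tfrac12(\partial_y-3z)^2g .$$
Two integrations by parts give $\mathsf E(\partial_y-3z)^2g=\mathsf E\,g(n^2-n')=\mathsf E\,g(K-j)$. Hence
$$\mathsf Ed=\mathsf E[2ze+gA]+\tfrac12\mathsf E[gK],\qquad A:=2j-\tfrac12(c+z^2),\qquad A'=zj-2e . \tag{14}$$

*Step 3: the sign.* Let $\theta=\vartheta(q)>0$, so that $\mathsf Eg=\mathsf Ek=0$. The function $g$ is strictly increasing. Thus $\mathsf E[gK]\ge0$, and
$$\tau(y):=\pi(y)^{-1}\int_y^\infty g\pi>0\qquad(y>0).$$
Moreover $k'=2zc+zj+e+(zn)'\ge0$. By Eq. (13), $(z-\tau)\pi=\int_y^\infty k\pi\ge0$. Since $\mathsf E[gA]=\mathsf E[\tau A']$, Eq. (14) gives
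$$\mathsf Ed\ge\mathsf E\big[2(z-\tau)e+\tau zj\big].$$
The right side is positive unless $j\equiv0$. That would imply $\mathsf Ek>0$, which is false. ∎

### C. The marginal solution

**Lemma 5.** *Equation (6) and the condition $\Lambda=0$ have at most one common solution $(\beta,u,q)$.*

*Proof.* Let $Y=h+\sqrt vZ$, $t=\tanh Y$, $S=1-t^2$ and $r=\mathbb ES/\mathbb ES^2$. The equations become $\beta^{-2}=\mathbb ES^2$, $b=r$, and
$$G(h,v):=v\,\mathbb ES^2-\mathbb E(t-a)^2=0,\qquad h+a\,r(h,v)=h_0 . \tag{15}$$

*Step 1: bounds at a solution.* Since $r\ge1$, Lemma 3 applies. The even part $\rho$ of the density of $Y$ is therefore decreasing in $|y|$. Chebyshev's association inequality gives $r\le\int S/\int S^2=3/2$.

Let $\langle\cdot\rangle_i$ be the average with weight $\rho S^i$, for $i=1,2$. Integration by parts gives
$$1=\Big\langle\frac{y^2}v-\frac{hy}v\tanh\frac{hy}v+2iy\tanh y\Big\rangle_i .$$
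As $\rho$ and $\tanh y/y$ both decrease in $|y|$, we have $\langle2y\tanh y\rangle_1\ge(12/\pi^2)\langle y^2\rangle_1$. Consequently
$$\langle y^2\rangle_2\ge\frac v{1+4v},\qquad\langle y^2\rangle_1\le\frac v{1-h^2/v+v}.$$
Using $v\ge2.6a^2$ and $a\le3/5$, we obtain
$$r=\langle\cosh^2y\rangle_2\ge1+\frac{v}{1+4v}>1+\frac{a^2}2 .$$
So $h<0$, and then $|h|\le a/2$ and $v\ge4a^2$. It follows that $h^2\le v/16$, $a|h|\le v/8$, and
$$\Delta:=\frac{\langle y^2\rangle_1-\langle y^2\rangle_2}v\le\frac1{15/16+v}-\frac1{1+4v}\le\frac25 .$$

For either parameter, $\partial\log r=\langle\partial\log\rho\rangle_1-\langle\partial\log\rho\rangle_2$. The variable $y^2$ is stochastically larger under $\langle\cdot\rangle_1$. As functions of $y^2$, the quantities $\partial_h\log\rho$ and $2v\,\partial_v\log\rho$ have Lipschitz constants at most $|h|/v^2$ and $1/v$. Therefore
$$a|r_h|\le\tfrac3{16}\Delta,\qquad2v|r_v|\le r\Delta . \tag{16}$$

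*Step 2: the curve $G=0$.* Put $\psi=t-a-(Y-h)S$. Gaussian integration by parts gives
$$2vG_v=G+\mathbb E\psi^2 .$$
Thus $G/\sqrt v$ is strictly increasing. For $h\le0$, $G$ is negative at $v=0$ and tends to infinity with $v$. It therefore has a unique root $v(h)$, which is smooth in $h$.

For $h\le0$ the numbers $M_i=-\mathbb E[tS^i]$ satisfy $M_0\ge M_1\ge M_2\ge0$. With $\gamma=M_0+2vM_1$,
$$\mathbb E\psi=-(a+\gamma),\qquad0<G_h=2a\,\mathbb ES+2M_1+4vM_2\le2a\,\mathbb ES+2\gamma .$$
At a solution of Eq. (15) we have $r\,\mathbb ES\le1$ and $r\le3/2$. Hence $arG_h\le2(a+\gamma)^2\le2\,\mathbb E\psi^2$. Since $|v'(h)|=2vG_h/\mathbb E\psi^2$, Eq. (16) gives
$$a\Big|\frac d{dh}r(h,v(h))\Big|\le\Big(\frac3{16}+2\Big)\Delta\le\frac78 .$$
So $h+ar(h,v(h))-h_0$ has positive derivative at each of its zeros in $h\le0$. It has at most one zero. ∎

### D. Proof of Theorem 3

(a) We show that every zero of $F'$ is a strict local maximum. Then $F'$ has only one zero. It suffices to find a smooth function that touches $F$ from above at the zero and has negative second derivative there.

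If $b<1$, keep $\mu$ fixed and vary $u$. Equation (10) gives $\partial_u^2\mathcal P=\beta^2(a^2b-\frac12)<0$.

If $b\ge1$, translate both $u$ and $\mu$ by $s$. This is allowed for small $|s|$, since $0<q_-\le q_+<q^*$. Up to an affine function of $s$, the functional becomes $\mathbb E\Psi(q_-,h+\beta\sqrt{q_-+s}\,Z)$. Let $\rho$ be the even part of the density of $Y_{q_-}$. The second derivative at $s=0$ is
$$-\frac{\beta^4}4\int\Psi_{yyy}(q_-,y)\,\rho'(y)\,dy .$$
It is negative, because $\rho$ and $\Psi_{yy}$ both decrease in $|y|$, by Lemmas 3 and 4(i).

(b) The set of $\beta$ with an RS phase is closed. It contains $(0,1)$, because $\Gamma'\le\beta^2$.

It is also bounded. An RS solution has $v\le4\beta^2$, and either $|h|\le h_0$ (if $b<1$) or $h^2\le v/4$. Hence $\mathbb ES^2\ge c_0/(1+\beta)$ with $c_0>0$, which violates Eq. (7) for large $\beta$.

At a boundary point $\beta>0$ of this set, the phase $(u,\delta_q)$ is a limit of phases that are not RS. So $\Gamma'(s)=1$ for some $s$, and $b\ge1$ by Eq. (11). By Eq. (4) and Lemma 4(iii), $\Gamma'$ strictly increases on $[0,q]$ and strictly decreases afterwards. Since $\Gamma'(q)\le1$, we conclude that $s=q$, that $\Lambda=0$, and that $q$ is the only maximizer of $f$.

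By Lemma 5 there is only one such boundary point. Lemma 4 gives $0<\tilde x<1$ and $D>0$.

(c) We have $b\ge1$, so $q_->0$. Lemmas 2(i) and 4(ii) exclude gaps. Lemmas 2(ii) and 4(ii) give a smooth positive density. The endpoint masses are $\vartheta(q_-)>0$ and $1-\vartheta(q_+)>0$.

(d) Otherwise there are laws converging to $\nu$ that have phases with gaps. Take the points supplied by Lemma 2(i) and pass to a convergent subsequence. We obtain a phase of $\nu$ and a point $s$ with
$$\Gamma'(s)\ge1,\qquad\vartheta(s)\in[m(s-),m(s)],\qquad\mathcal D(s,\vartheta(s))\le0 .$$
The first inequality gives $b\ge1$. It also gives $s\ge q_-$, because $\Gamma'<1$ below $q_-$. This contradicts Lemma 4(ii). ∎

## IV. Discussion

We now turn to examples of the two alternatives in Theorem 1. For a reflection symmetric law, $\mathbb E\kappa_1=0$, so Eq. (8) forces $q_c=0$. Then $\tilde x=0$ and $D=\kappa_4^2\ge0$. Symmetry thus excludes alternative (b). For Ising spins the limiting density is $2$, which is Parisi's $q(x)\simeq x/2$.

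Reference [3] considers the family $\hat S+\eta\hat Q$. Up to a factor, its spectrum is that of $\hat Q$ at $\eta=\pm1/3$ and as $|\eta|\to\infty$. Theorem 3(d) applies near these values. The next theorem covers small $\eta$ and shows that alternative (b) occurs. Put
$$\beta_c(\nu)=\inf\{\beta:\text{some phase is not RS}\}.$$

**Theorem 4.** *There are open sets $\mathcal O_+$ and $\mathcal O_-$ of spin laws on $[-3,3]$ on which $(\nu,\beta_c(\nu))$ is a critical point, with $D>0$ and $D<0$ respectively. The set $\mathcal O_+$ contains the law of $\hat S+\eta\hat Q$ for all small $|\eta|$. The set $\mathcal O_-$ contains the law of a traceless diagonal matrix.*

*Proof. Step 1: persistence.* Let $(\nu_*,\beta_*)$ be a critical point with $\tilde x<1$ and $\partial_u^2\mathcal P<0$. Suppose $\beta_c(\nu)\to\beta_*$ as $\nu\to\nu_*$. We claim that $(\nu,\beta_c(\nu))$ is critical for $\nu$ near $\nu_*$.

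Near $u_c$, the function $F$ is a minimum of uniformly concave functions, so the phase is unique. It is RS, being a limit of RS phases. A second maximizer of $f$ would be close to $q_c$. By Lemma 2(i) it would give a nearby $s>0$ with $\vartheta(s)\in\{0,1\}$, which is impossible. Finally, Lemma 2(iii) gives $\Lambda=0$. This proves the claim, and $D$ converges to its value at $(\nu_*,\beta_*)$.

*Step 2: symmetric starting points.* For $1/3\le p<1$ let
$$\tilde\nu_p=(1-p)\delta_0+\tfrac p2\big(\delta_{1/\sqrt p}+\delta_{-1/\sqrt p}\big),\qquad\nu_p\propto e^{-U^2/2}\tilde\nu_p .$$
For this law put $\omega=\frac p{1-p}e^{(b-1)/2p}$ and $k=\omega\cosh(y/\sqrt p)$. Then
$$p\,\phi_b''(y)=\frac{k+\omega^2}{(1+k)^2}.$$
This is at most $1/3$ if $\omega\le1/2$, and at most $\omega/(1+\omega)$ otherwise. Thus $\phi_b''\le1$ for $b\le1$, with equality at finitely many $y$ at most.

Let $N(b)=b/\phi_b''(0)$. On $(0,1]$,
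$$b\,(\log N)'=1-\frac{b/2p}{1+\omega},\qquad\omega\ge\tfrac12e^{b/2p-3/2}\ge\frac b{2p}-1 .$$
So $N$ increases from $0$ to $1$, and $N'>0$ except at $(p,b)=(1/3,1)$.

Let $\beta\le1$. For $u\le\beta^{-2}$, the measure $\delta_0$ has $\Gamma(0)=0$ and $\Gamma'(q)<1$ for $q>0$. It is therefore the minimizer, and $F'(u)$ has the sign of $\beta^2-N(\beta^2u)$. For $0<s\le L^2$,
$$F(\beta^{-2}+s)-F(\beta^{-2})\le\mathbb E\phi_1(\beta\sqrt sZ)-\phi_1(0)-\frac s2<0, \tag{17}$$
by testing with $\delta_s$.

Thus the phase is unique and RS, and $0$ is the only maximizer of $f$. For $\beta<1$ it has $\Lambda<0$, while $(\nu_p,1)$ is critical. By compactness and Lemma 2(iii),
$$\liminf_{\nu\to\nu_p}\beta_c(\nu)\ge1. \tag{18}$$

*Step 3: the set $\mathcal O_+$.* Choose $p>1/3$ with $\frac p2e^{-1/2p}=1-p$. Then $\nu_p$ is a rescaling of the law of $\hat S$. At $\beta=1$ we have $\tilde x=0$ and $D=(1/p-3)^2>0$. Also $\partial_u^2\mathcal P<0$, because $N'(1)>0$.

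For $\beta$ slightly above $1$ no phase is RS. Indeed, $v>0$ contradicts Eqs. (7) and (8). If $v=0$, then $N(b)=\beta^2$ with $b$ near $1$, so $b>1$ and $\Lambda>0$. Limits of RS phases are RS, so with Eq. (18) we get $\beta_c(\nu)\to1$ as $\nu\to\nu_p$. Step 1 and a rescaling give $\mathcal O_+$.

*Step 4: an asymmetric critical point.* For small $\varepsilon>0$ there are laws $\tilde\nu^\varepsilon\to\tilde\nu_{1/3}$ on $[-2,2]$ under which
$$\langle U\rangle=\langle Ue^{-U^2/2}\rangle=0,\quad\langle U^2\rangle=1,\quad\langle U^3\rangle=\varepsilon,\quad\langle U^4\rangle=3-\varepsilon^2 .$$
To see this, it suffices to show that the corresponding moment vector of $\tilde\nu_{1/3}$ is interior to the convex set of such vectors. Otherwise some nontrivial combination of $1,U,U^2,U^3,U^4,Ue^{-U^2/2}$ would be nonnegative and vanish at $0,\pm\sqrt3$. Its even part is a quartic with three double zeros, hence zero. The combination is then odd and nonnegative, a contradiction.

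Let $\nu^\varepsilon\propto e^{-U^2/2}\tilde\nu^\varepsilon$, which has mean zero. Take $\beta=1$ and $(u,\mu)=(1,\delta_0)$. Then $\Gamma(0)=0$, $\Gamma'(0)=1$ and $\Gamma''(0+)=\varepsilon^2-2$. For small $\varepsilon$, comparison with $\nu_{1/3}$ gives $\Gamma'<1$ on $(0,q^*]$, so $\delta_0$ is the minimizer.

All phases have $u$ near $1$. Testing with $\delta_s$ as in Eq. (17) for $s>0$, and with $\delta_0$ for $s<0$, gives
$$F(1+s)-F(1)\le-\frac{\varepsilon^2s^2}8+\frac{c_\pm s^3}{48}+O(s^4),$$
uniformly in $\varepsilon$. Here $c_+$ is the sixth cumulant of $\tilde\nu^\varepsilon$, and $c_-=\langle(U^2-1)^3\rangle$. They tend to $-6$ and $2$. Thus $u=1$ is the only maximizer, and $(\nu^\varepsilon,1)$ is critical, with
$$\tilde x=\frac{\varepsilon^2}2,\qquad D=-\frac72\varepsilon^4,\qquad\partial_u^2\mathcal P=-\frac{\varepsilon^2}4 .$$

*Step 5: no earlier transition.* Consider a phase that is not RS, with parameters near $(\nu_{1/3},1)$. By Theorem 1, $q_+\to0$ and $\bar q=(1-o(1))q_+$. Also $\chi\to1$, and $P\to0$ uniformly on $[0,q_+]$. Lemma 2(iii) and Eq. (4) give $1\le\beta^2\chi^2+o(q_+)$. Since $u=\chi+\bar q$,
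$$\beta^2\Big(u^2-\int q^2d\mu\Big)\ge1 . \tag{19}$$

The limiting free energy is convex in $\beta$. Differentiating Eq. (2) at fixed $\beta^2u$ and fixed law of $\beta^2q$ shows that every phase supplies the subgradient $\frac\beta2(u^2-\int q^2d\mu)$. For $\nu^\varepsilon$ this equals $1/2$ at $\beta=1$. So every phase of $\nu^\varepsilon$ with $\beta<1$ violates Eq. (19).

Equation (19) passes to limits, and Eq. (18) handles $\beta$ away from $1$. For fixed small $\varepsilon$, we conclude that $\liminf\beta_c(\nu)\ge1$ as $\nu\to\nu^\varepsilon$.

*Step 6: instability for $\beta>1$.* Suppose $\nu^\varepsilon$ has RS phases along a sequence $\beta\downarrow1$. Put $s=b-1+v$ and $\delta=|b-1|+v$, so that $\delta\to0$. Using $\partial_b\phi_b=\frac12(\phi_b''+\phi_b'^2)$, we find
$$\mathbb E\kappa_1=\tfrac\varepsilon2s+O(\delta^2),\qquad\mathbb E\kappa_2=b-\tfrac{\varepsilon^2}2s+O(\delta^2).$$
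The relation $b/\mathbb E\kappa_2=\beta^2>1$ gives $\delta>0$ and $s\ge-O(\delta^2)$. Equation (7) implies $b\,\mathbb E\kappa_2\le1$. This gives $b-1\le\varepsilon^2s/4+O(\delta^2)$, and hence $s\le1.1\,v+O(\delta^2)$.

It follows that $\delta=O(v)$ and $v>0$. Equation (8) now yields
$$q\Lambda\ge\frac{v^2}2(\mathbb E\kappa_3)^2-(\mathbb E\kappa_1)^2\ge\varepsilon^2v^2\Big(\frac12-\frac{1.21}4-o(1)\Big)>0,$$
a contradiction.

Thus $\beta_c(\nu)\to1$ as $\nu\to\nu^\varepsilon$, and Step 1 gives $\mathcal O_-$. Approximating $\nu^\varepsilon$ by a uniform law on finitely many points and subtracting the mean gives the traceless matrix. ∎

## V. Conclusions

The absence of reflection symmetry does not determine the type of glass. At a continuous transition it is determined by the sign of $D$, which is generically nonzero, and both signs occur for traceless operators. When $D\ne0$, the combination of a jump and a continuous part found in the truncated solution of Ref. [3] is absent near the transition. For the quadrupole glass there is no jump at any positive temperature.

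We have not classified the case $D=0$, or transitions at which a second phase or a second overlap value competes. We have not determined the type of transition of $\hat S+\eta\hat Q$ for every $\eta$, and in particular not for the value $\eta=1/2$ used in Ref. [3]. All results concern the minimizer of the Parisi formula; convergence of the finite-$N$ overlap distribution is not addressed.

## References

1. D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett. **35**, 1792 (1975).
2. G. Parisi, Phys. Rev. Lett. **43**, 1754 (1979).
3. T. I. Schelkacheva, E. E. Tareyeva and N. M. Chtchelkatchev, *Generalized Sherrington–Kirkpatrick-glass without reflection symmetry*, arXiv:1309.6987.
4. D. J. Gross, I. Kanter and H. Sompolinsky, Phys. Rev. Lett. **55**, 304 (1985).
5. P. Goldbart and D. Elderfield, J. Phys. C **18**, L1009 (1985).
6. M. Talagrand, Ann. of Math. **163**, 221 (2006).
7. D. Panchenko, *Free energy in the generalized Sherrington–Kirkpatrick mean field model*, arXiv:math/0405362.
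8. J.-C. Mourrat and D. Panchenko, *Extending the Parisi formula along a Hamilton–Jacobi equation*, Electron. J. Probab. **25** (2020).
9. H.-B. Chen, *Self-overlap correction simplifies the Parisi formula for vector spins*, arXiv:2303.16284.
10. A. Auffinger and W.-K. Chen, Probab. Theory Relat. Fields **161**, 817 (2015).
11. A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015).
12. A. Jagannath and I. Tobasco, Proc. Amer. Math. Soc. **144**, 3135 (2016); Probab. Theory Relat. Fields **167**, 615 (2017).
13. T. Rizzo, Phys. Rev. E **88**, 032135 (2013).
14. S. Franz, G. Parisi, M. Sevelev, P. Urbani and F. Zamponi, SciPost Phys. **2**, 019 (2017).
15. P. Lopatto, *Replica symmetry up to the de Almeida–Thouless line in the Sherrington–Kirkpatrick model*, arXiv:2604.11921.
16. P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756.
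17. P. Lopatto, *Parisi measure of the Sherrington–Kirkpatrick model with external field*, arXiv:2610.00127.
18. H.-B. Chen, *FRSB in the SK spin glass: convergence to full-interval support at zero temperature*, arXiv:2607.18032.
19. Y. Zhou, *On the Gardner transition in the Ising pure p-spin glass II*, arXiv:2608.06523.
20. P. M. Aronow and P. Lopatto, *Replica symmetry breaking at arbitrary depth*, arXiv:2609.05317.
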